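# EXACT SMOOTHING WITHOUT MIXING USING PARTICLE SIMULATION WITH RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for particle methods usually assume that the model forgets its past. We show that forgetting is not needed, even for exact sampling. Suppose that the transition kernels of a hidden Markov model are bounded above by a known multiple of laws that can be simulated, and that the observation densities have known integrable envelopes. We give an algorithm whose output has exactly the smoothing distribution, for every data set of positive likelihood. When the $T$ observations are drawn from the model, its expected cost is $O(T^2)$, and this order is optimal in the class. A weighted upper bound and a drift condition extend the result to nonlinear models in $\mathbb R^d$. Under a further regularity condition, we sample the joint posterior of the path and of $p$ parameters in a compact box, at expected cost $O(T^{2+p/2})$ under the prior predictive law.

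*Key words and phrases.* Exact simulation, particle methods, state-space models, Bernoulli factories, average-case complexity.

## 1. Introduction

Fix a horizon $T$ and measurable spaces $E_1,\dots,E_T$. Let $(X_k)$ be a Markov chain on these spaces, with initial law $M_1$ and kernels $M_2,\dots,M_T$. Let $G_k:E_k\to\mathbb R^+$ be bounded and measurable. We set

$$\gamma(dx)=M_1(dx_1)G_1(x_1)\prod_{k=2}^T M_k(x_{k-1},dx_k)G_k(x_k),\qquad Z=\gamma(1),\qquad \pi=\gamma/Z, \tag{1.1}$$

and we suppose that $Z>0$. The problem is to produce a path of law exactly $\pi$. The main case is $G_k(x)=g_k(x,y_k)$, where $y_1,\dots,y_T$ are the observations of a hidden Markov model. Then $Z$ is the likelihood and $\pi$ is the smoothing distribution. We write $[n]=\{1,\dots,n\}$. A draw from one of the given laws, an evaluation of a given function, and an operation on real numbers each cost one unit.

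Rejection from the prior generally has a cost exponential in $T$. Andrieu, Chopin, Doucet and Rubenthaler [ACDR16] asked for a polynomial cost. They combined the particle MCMC of [ADH10] with coupling from the past, using one branching process that dominates all the conditional ones. They proved a polynomial bound for a linear Gaussian model with random observations. It holds in probability, and its exponent is larger than 5.

The closest later work is that of Lee, Doucet and Łatuszyński [LDL14], who applied Bernoulli factories to conditional particle filters. Their cost is $O(T^2)$ under a forgetting condition which, as they note, can fail in the linear Gaussian model. Their output is exact provided that a minorization constant supplied by the user is correct. Other exact methods concern finite state spaces [WL16] or models that admit a tangent envelope [Cha26].

The theory of approximate methods uses assumptions of the same kind: two-sided bounds on the kernels or on the look-ahead functions [CDG11, ALV18, KLSV23, GCR+26], or local minorizations [DMO14].

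We remove all such lower bounds. Our results are the following.

- Under an upper bound alone (Hypothesis 1), Algorithm 1 is exact for every number of particles. It needs no information on $Z$ or on mixing (Theorem 3.1).
- Suppose that the kernels and observation densities have known upper bounds of total mass $A$ (Hypothesis 2), and that the data come from the model. Then the expected cost is $O(AT^2)$ (Theorem 4.1). The signal may be reducible and time-inhomogeneous, and its kernels need only be simulated.
- This order is optimal in $A$ and $T$ (Proposition 4.4). On the same class, an exact algorithm that only follows the simulated signal needs $2^T$ operations (Proposition 4.5).
- Suppose instead that the densities can be evaluated and satisfy a weighted upper bound, a drift condition and a regularity condition in $p\ge0$ unknown parameters (Hypothesis 3). For data from the model, the expected cost is $O(T^{2+p/2})$ (Theorem 4.3). This gives $O(T^2)$ for the Gaussian model of [ACDR16].

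The polynomial bounds are averages over correctly specified data, and their constants may grow exponentially with the dimension of the state. For arbitrary data the output is still exact, and Corollary 3.2 bounds the cost.

The method is to add to a particle filter a small flow of restarts, worth as much as the best possible particle. This has three effects. The restarts dominate in mean the reference path of any conditional filter. They bound the mean of the *inverse* of the likelihood estimate. Finally, they change the likelihood by a factor whose average over the data is the total mass of the perturbed model, and this mass is easy to bound.

The idea of dominating the reference path comes from [ACDR16], and that of correcting a particle method by a Bernoulli factory from [LDL14]. Restarts are related to defensive mixtures [Hes95] and to the fixed-share predictor [HW98].

Section 2 defines the particle systems and proves the moment bounds. Section 3 gives the algorithm, and Section 4 its complexity for random observations. Section 5 treats three examples. Technical lemmas are in Section 6.

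## 2. Particle systems with restarts

2.1. **Dominating measures.** For $k\le t\le T$, we set

$$Q_{k,t}(x)=\mathbb E\Big(\prod_{j=k}^tG_j(X_j)\,\Big|\,X_k=x\Big),\qquad Q_{k,k-1}=1 .$$

We add a one-point space $E_{T+1}$. Both $M_{T+1}(x,\cdot)$ and $\nu_{T+1}$ denote its only probability measure.

**Hypothesis 1.** *We know numbers $c_1,\dots,c_T$, and we can simulate laws $\nu_k$ on $E_k$ for $2\le k\le T$, such that*

$$Q_{k,t}(x)\le c_k\,\nu_{k+1}(Q_{k+1,t})\qquad\text{for all }1\le k\le t\le T,\ x\in E_k .$$

Taking $t=k$ gives $G_k\le c_k$, so $c_k>0$. The spaces $E_k$ may contain extra states which the original chain never visits.

For $\varepsilon\ge0$, we define the kernels and functions

$$R_k^\varepsilon(x,\cdot)=G_k(x)M_{k+1}(x,\cdot)+\varepsilon c_k\nu_{k+1},\qquad h^\varepsilon_{T+1}=1,\qquad h_k^\varepsilon=R_k^\varepsilon h^\varepsilon_{k+1},$$

and we set $Z(\varepsilon)=M_1(h_1^\varepsilon)$. The second term of $R_k^\varepsilon$ is called a *restart*.

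Write $\nu_1=M_1$ and $z_{s,t}=\nu_s(Q_{s,t})$. Summing over the restart times, with $k_0=0$ and $k_{j+1}=T+1$, we get

$$Z(\varepsilon)=\sum_{j=0}^T\ \sum_{1\le k_1<\dots<k_j\le T}\varepsilon^j\prod_{i=1}^jc_{k_i}\prod_{i=0}^jz_{k_i+1,\,k_{i+1}-1}. \tag{2.1}$$

In particular, $Z(\varepsilon)$ is nondecreasing and $Z(0)=Z$.

**Lemma 2.1.** *Under Hypothesis 1, $R_k^0h_{k+1}^\varepsilon\le c_k\nu_{k+1}(h^\varepsilon_{k+1})$ on $E_k$, for all $k\in[T]$ and $\varepsilon\ge0$.*

*Proof.* Decomposing at the first restart gives

$$h^\varepsilon_{k+1}=Q_{k+1,T}+\sum_{t=k+1}^T\varepsilon c_t\,\nu_{t+1}(h^\varepsilon_{t+1})\,Q_{k+1,t-1}.$$

This is a combination of the functions $Q_{k+1,t}$, $k\le t\le T$, with nonnegative constant coefficients. Since $R_k^0Q_{k+1,t}=Q_{k,t}$, Hypothesis 1 applies to each term. □

2.2. **The particle systems.** Fix $N\ge1$. The *system with parameter $\varepsilon$* starts from $\mu_1=M_1$. At time $k\in[T]$, it draws $\xi_k^1,\dots,\xi_k^N$ independently with law $\mu_k$, and sets

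$$w_k=\frac1N\sum_{i=1}^NG_k(\xi^i_k)+\varepsilon c_k,\qquad \mu_{k+1}=\frac1{Nw_k}\sum_{i=1}^NR_k^\varepsilon(\xi_k^i,\cdot). \tag{2.2}$$

It returns $\widehat Z(\varepsilon)=w_1\cdots w_T$, which is positive when $\varepsilon>0$.

For $\varepsilon=0$ this is the usual particle filter, and we write $\widehat Z=\widehat Z(0)$. If some $w_k$ vanishes, the filter stops and $\widehat Z=0$. Otherwise each particle at time $k+1$ has a parent, chosen with probability proportional to $G_k$. We select a terminal particle with probability proportional to $G_T$, and we call $X^\star$ its ancestral path.

Let $x$ be a path such that $G_k(x_k)>0$ for all $k$. The *conditional system* uses (2.2) with $\varepsilon=0$, except that $\xi_k^1=x_k$ is imposed at each time. We write $\mathbb E_x$ for its expectation. By Lemma 6.1, for nonnegative measurable $f$ and $\psi$,

$$\mathbb E\big(\widehat Z\,\psi(\widehat Z)f(X^\star)\big)=\int\gamma(dx)\,f(x)\,\mathbb E_x\psi(\widehat Z). \tag{2.3}$$

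Each of these systems costs $O(NT)$ operations.

2.3. **Moment bounds.** Part (a) below is the usual unbiasedness. Bounds on $\mathbb E_x\widehat Z$ are central to [ALV18] and [LDM15]. Part (c) is what will replace a mixing assumption.

**Proposition 2.2.** *Under Hypothesis 1, for all $N\ge1$ and $\varepsilon\ge0$:*

(a) $\mathbb E\,\widehat Z(\varepsilon)=Z(\varepsilon)$;

(b) $\mathbb E_x\widehat Z\le Z(1/N)$ *for every reference path $x$;*

(c) $\mathbb E\big(1/\widehat Z(\varepsilon+1/N)\big)\le 1/Z(\varepsilon)$.

*Proof.* Set $\varphi_k=R^0_kh^\varepsilon_{k+1}$ and $H_k=c_k\nu_{k+1}(h_{k+1}^\varepsilon)$. Then $h_k^\varepsilon=\varphi_k+\varepsilon H_k$, and $0\le\varphi_k\le H_k$ by Lemma 2.1.

Run a system with parameter $\varepsilon'$, and let $S_k=w_1\cdots w_{k-1}\,\mu_k(h_k^\varepsilon)$, with $S_k=0$ after a stop. We have $S_1=Z(\varepsilon)$ and $S_{T+1}=w_1\cdots w_T$. By (2.2),

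$$\begin{aligned}S_k&=w_1\cdots w_{k-1}\big(\mu_k(\varphi_k)+\varepsilon H_k\big),\\ S_{k+1}&=w_1\cdots w_{k-1}\Big(\frac1N\sum_{i=1}^N\varphi_k(\xi_k^i)+\varepsilon'H_k\Big).\end{aligned} \tag{2.4}$$

(a) If $\varepsilon'=\varepsilon$, then (2.4) shows that $(S_k)$ is a martingale.

(b) Take the conditional system, with $\varepsilon'=0$ and $\varepsilon=1/N$. The reference particle contributes $\varphi_k(x_k)/N\le\varepsilon H_k$. The other particles contribute at most $\mu_k(\varphi_k)$ in conditional mean. So $(S_k)$ is a supermartingale.

(c) Take $\varepsilon'=\varepsilon+1/N$. We have $H_k>0$, since otherwise $h_k^\varepsilon=0$ and $Z(\varepsilon)=0$. Hence all the $S_k$ are positive. Given the past, the variables $U_i=\varphi_k(\xi^i_k)/H_k$ are i.i.d. in $[0,1]$, with some mean $u$. By (2.4),

$$\frac{S_k}{S_{k+1}}=\frac{N\varepsilon+Nu}{N\varepsilon+1+U_1+\dots+U_N}.$$

By Lemma 6.2, this ratio has conditional mean at most 1. So $(1/S_k)$ is a supermartingale. □

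*Remark* 2.3. By Markov's inequality, $[\eta\widehat Z,\ \widehat Z(1/N)/\eta]$ contains $Z$ with probability at least $1-2\eta$, for any $N$ and any data. The stochastic upper bound of [GGA15] requires an exact posterior sample, whereas this one does not.

## 3. Algorithms

3.1. **Exact simulation.** For $b>0$, we set

$$a(x)=\mathbb E_x\Big(\frac b{\widehat Z+b}\Big),\qquad a_0=\mathbb E\Big(\frac b{\widehat Z(2/N)+b}\Big).$$

These numbers are unknown, but one particle system is enough to toss a coin with either probability.

The function $z\mapsto b/(z+b)$ is convex and decreasing. As a function of $1/z$, it is concave and increasing. Jensen's inequality and Proposition 2.2 (a), (c), (b), in this order, give

$$\frac b{Z(2/N)+b}\ \le\ a_0\ \le\ \frac b{Z(1/N)+b}\ \le\ a(x). \tag{3.1}$$

Thus $0<a_0\le a(x)$ for every $b$, $N$ and $x$. Under this inequality, Lemma 6.3 turns the two coins into a coin of probability $a_0/(3a(x))$. It uses at most $102/a(x)$ tosses on average.

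---

**Algorithm 1** Exact simulation

Repeat the following *attempt*, with fresh randomness, until a path is returned.

1. Run the system with parameter $2/N$, and let $b$ be its output.
2. Run the system with parameter $0$, to get $\widehat Z$ and $X^\star$. With probability $b/(\widehat Z+b)$, end the attempt.
3. Using Lemma 6.3 and new particle systems, toss a coin of probability $a_0/(3a(X^\star))$. If it succeeds, return $X^\star$.

---

**Theorem 3.1.** *Under Hypothesis 1, for every $N\ge1$, Algorithm 1 stops almost surely and its output has law $\pi$. The expected number of particle systems that it runs is at most*

$$624\,\frac{Z(2/N)}{Z}.$$

*Proof.* Consider one attempt and condition on $b$. Apply (2.3) with $\psi(z)=1/(z+b)$. The probability of reaching step 3 with $X^\star\in dx$ is $\gamma(dx)\,a(x)/b$. So the probability of returning a path in $dx$ is

$$\gamma(dx)\,\frac{a(x)}b\cdot\frac{a_0}{3a(x)}=\frac{Za_0}{3b}\,\pi(dx).$$

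The factor in front of $\pi$ does not depend on $x$. Hence a successful attempt returns a path of law $\pi$.

By (3.1), Jensen's inequality and $\mathbb Eb=Z(2/N)$, the probability of success is at least

$$\frac Z3\,\mathbb E\Big(\frac1{Z(2/N)+b}\Big)\ge\frac Z{6Z(2/N)}. \tag{3.2}$$

By Proposition 2.2 (c), $\mathbb E(1/b)\le1/Z(1/N)\le1/Z$. So the expected number of systems in one attempt is at most

$$2+\mathbb E\int\gamma(dx)\,\frac{a(x)}b\cdot\frac{102}{a(x)}=2+102\,Z\,\mathbb E(1/b)\le104. \tag{3.3}$$

The attempts are i.i.d., and Wald's identity finishes the proof. □

3.2. **Choice of $N$ for arbitrary data.** Exactness does not depend on $N$, so we may increase $N$ between attempts. We set

$$N_*=\min\{N:Z(2/N)\le2Z\},\qquad \Gamma=\max_{1\le k\le t\le T}\frac{z_{1,k-1}\,c_k\,z_{k+1,t}}{z_{1,t}}\ \ge 1 .$$

**Corollary 3.2.** *Under Hypothesis 1, make 24 attempts with each of $N=1,2,4,\dots$, and stop at the first success. The output has law $\pi$, and the expected cost is $O(TN_*)$. Moreover $N_*\le\lceil3\Gamma T\rceil$. Neither $N_*$ nor $\Gamma$ has to be known.*

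*Proof.* The attempts are independent, and each has output law $\pi$ given its success. By (3.3), the stage with $N$ particles costs $O(NT)$ in mean. If $N\ge N_*$, then by (3.2) this stage fails with probability at most $(11/12)^{24}<1/4$. Summing over the stages gives $O(TN_*)$.

In a term of (2.1), the definition of $\Gamma$ removes the first restart at the price of a factor $\Gamma$. Repeating this gives $Z(\varepsilon)\le(1+\varepsilon\Gamma)^TZ$. We conclude with $e^{2/3}<2$. □

## 4. Complexity for random observations

We now write $Z(y)$ and $Z(\varepsilon;y)$ to show the dependence on the data $y=(y_1,\dots,y_T)$. Densities are jointly measurable, and are taken with respect to $\sigma$-finite measures written $dx$ and $dy$. Expected costs are averaged over both the algorithm and the observations.

4.1. **Bounded kernels.** Given the signal $(X_k)$, the observations $Y_k$ are independent, with densities $g_k(X_k,\cdot)$. We take $G_k=g_k(\cdot,y_k)$.

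**Hypothesis 2.** *We know $L\ge1$, $A<\infty$ and functions $\bar g_k$, and we can simulate laws $\nu_k$, such that for all $x$ and $y$,*

$$M_k(x,\cdot)\le L\nu_k\quad(k\ge2),\qquad g_k(x,y)\le\bar g_k(y),\qquad L\int\bar g_k(y)\,dy\le A .$$

**Theorem 4.1.** *Under Hypothesis 2, run Algorithm 1 with $c_k=L\bar g_k(y_k)$ and $N=\lceil2AT\rceil$. It samples the smoothing distribution exactly for every $y$ with $Z(y)>0$. If the observations are drawn from the model, its expected cost is at most $CAT^2$, where $C$ is a universal constant.*

*Proof.* We have

$$Q_{k,t}(x)=G_k(x)\,M_{k+1}Q_{k+1,t}(x)\le c_k\nu_{k+1}(Q_{k+1,t}),$$

so Hypothesis 1 holds.

The kernel $R_k^\varepsilon$ depends on the data only through $y_k$. Its integral over $y_k$ has total mass at most $1+\varepsilon A$. Since the density of the observations $Y$ is $Z(y)$,

$$\mathbb E\,\frac{Z(\varepsilon;Y)}{Z(Y)}\le\int Z(\varepsilon;y)\,dy\le(1+\varepsilon A)^T. \tag{4.1}$$

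For $\varepsilon=2/N$ this is at most $e$. By Theorem 3.1, the algorithm runs at most $624e$ systems on average. □

The same argument justifies the usual rule $N\propto T$ for likelihood estimation, which [CDG11] obtained under mixing.

**Corollary 4.2.** *Under Hypothesis 2, with observations drawn from the model, the ordinary particle filter satisfies*

$$\mathbb E\big((\widehat Z/Z(Y)-1)^2\big)\le(1+A/N)^T-1 .$$

*Proof.* Fix the data. Equation (2.3) and Proposition 2.2 (b) give $\mathbb E\widehat Z^2\le Z\cdot Z(1/N)$, while $\mathbb E\widehat Z=Z$. We then apply (4.1). □

4.2. **Unbounded spaces and unknown parameters.** Let $p\ge0$ and $\Theta=[0,1]^p$. Let $\theta$ have any prior on $\Theta$ that we can simulate. The signal lives in a space $E$ and starts at a fixed point $x_0$.

Given $\theta$ and the past, with $X_{k-1}=x$, the pair $(X_k,Y_k)$ has a density $q_k^\theta(x;x',y)$ that we can evaluate. This density may also depend on $Y_1,\dots,Y_{k-1}$, which we omit from the notation. The target is the law of $(\theta,X_1,\dots,X_T)$ given the observations.

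**Hypothesis 3.** *We know constants $\delta>0$, $\lambda\in[0,1)$, $K\ge 0$, $A\ge1$, and functions $V\ge1$, $\kappa=\kappa(x,x',y)\ge0$ and $c\ge0$, with $\int c(y)\,dy\le A$. We can evaluate and simulate probability densities $r_y$ on $E$. For all $k$, $\theta$, past observations and arguments:*

(i) $q_k^\theta(x;x',y)\,e^{\delta\kappa}\,V(x')\le V(x)\,c(y)\,r_y(x')$;

(ii) $\iint q_k^\theta(x;x',y)\,e^{\delta\kappa}\,V(x')\,dx'dy\le\lambda V(x)+K$;

(iii) *either $\theta\mapsto q_k^\theta(x;x',y)$ vanishes identically, or it is positive and $\log q_k^\theta+\kappa|\theta|^2/2$ is convex in $\theta$.*

For a known model, we take $p=0$ and $\kappa=0$, and (iii) is empty. What remains is a weighted upper bound and a drift condition. For $p\ge1$, (iii) holds when the Hessian of $\log q_k^\theta$ in $\theta$ has norm at most $\kappa$. No regularity in the state is assumed, and $\theta$ need not be identifiable.

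**Theorem 4.3.** *Under Hypothesis 3, the posterior law of $(\theta,X_1,\dots,X_T)$ can be sampled exactly for every data set of positive marginal likelihood. If $\theta$ is drawn from the prior and the observations from the model, the expected cost is at most $CT^{2+p/2}$. The constant $C$ depends only on $p,\delta,\lambda,K,A$ and $V(x_0)$.*

*Proof.* **A finite dominating family.** Set $\bar q_k^{\,\theta}=q_k^\theta e^{\delta\kappa/T}$. Let $n=\max(1,\lceil\sqrt{pT/(8\delta)}\rceil)$, and let $\Theta_n$ be the grid of mesh $1/n$ in $\Theta$. It has $J=(n+1)^p=O(T^{p/2})$ points.

Given $\theta$, round each coordinate at random to a neighbouring grid value, without bias. This gives $\theta'\in\Theta_n$ with $\mathbb E\theta'=\theta$ and $\mathbb E|\theta'|^2-|\theta|^2\le p/(4n^2)$. Wherever the density is positive, (iii) gives

$$\log q_k^\theta\le\mathbb E\log q_k^{\theta'}+\frac{\kappa p}{8n^2}\le\mathbb E\log\bar q_k^{\,\theta'}.$$

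We sum this along a path. For every set $I$ of times and all values of the arguments,

$$\prod_{k\in I}q_k^\theta\le\sum_{\theta'\in\Theta_n}\prod_{k\in I}\bar q_k^{\,\theta'}. \tag{4.2}$$

**The Feynman–Kac model.** A state is a triple $(\ell,u,x)$. The label $\ell$ belongs to the disjoint union of $\Theta$ and of a copy of $\Theta_n$. We write $f_k^\ell=q_k^\ell$ on the first part and $f_k^\ell=\bar q_k^{\,\ell}$ on the copy. The point $x\in E$ is the current position. The point $u\in E\cup\{*\}$ is the previous one, where $*$ marks a restart.

At time 1, the label has the prior law, $u=x_0$ and $x\sim r_{y_1}$. The kernel $M_{k+1}$ sends $(\ell,u,x)$ to $(\ell,x,x')$, with $x'\sim r_{y_{k+1}}$. Put $V_k=V$ for $k<T$ and $V_T=1$. With $0/0=0$, we define

$$G_k(\ell,u,x)=\frac{f_k^\ell(u;x,y_k)\,V_k(x)}{V(u)\,r_{y_k}(x)}\quad(u\in E),\qquad G_k(\ell,*,x)=c(y_k).$$

By (i), $G_k\le c(y_k)$. The factors $V$ telescope along a path. So $\pi$ is the required posterior, and the marginal density of the data is $V(x_0)Z(y)$.

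Under $\nu_{k+1}$, let the label be uniform on the copy of $\Theta_n$, with $u=*$ and $x\sim r_{y_{k+1}}$. Set $c_k=Jc(y_k)$.

Hypothesis 1 is clear for $t=k$. For $t>k$, bound the first two potentials in $Q_{k,t}$ by $c(y_k)$ and $c(y_{k+1})$. Bound the product of the others by its sum over the labels of the copy. This is (4.2) if $\ell\in\Theta$, and it is trivial otherwise. The positions after time $k$ have the same law from every starting state. The resulting bound is therefore $c_k\nu_{k+1}(Q_{k+1,t})$. So Hypothesis 1 holds, and Algorithm 1 is exact.

**The total mass.** Let $D\ge1$ be the constant of Lemma 6.4. The quantity $z_{s,t}$ depends only on $y_1,\dots,y_t$. Telescoping the factors $V$ and applying that lemma, we get

$$\int z_{1,t}\,dy_1\cdots dy_t\le D,\qquad \int z_{s,t}\,dy_s\cdots dy_t\le AD\quad(s\ge2),\qquad\int c_k\,dy_k\le JA .$$

These bounds are uniform in the earlier observations, and they also hold for empty intervals. We integrate each term of (2.1) from the last observation to the first. This gives

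$$\mathbb E\,\frac{Z(\varepsilon;Y)}{Z(Y)}\le V(x_0)\int Z(\varepsilon;y)\,dy\le V(x_0)\,D\,(1+\varepsilon JA^2D)^T .$$

Take $N=\lceil2JA^2DT\rceil$. By Theorem 3.1, the algorithm runs at most $624\,e\,DV(x_0)$ systems on average. Each costs $O(NT)=O(T^{2+p/2})$. □

4.3. **Lower bounds.** We first show that the order $AT^2$ in Theorem 4.1 cannot be improved. This holds even for algorithms that know the signal kernels and may evaluate $g_k$ at any point.

**Proposition 4.4.** *Let $B\ge2$ and $T\ge1$ be integers, and let $A=2B$. There is a family of models satisfying Hypothesis 2 with this $A$, differing only in their observation densities, with the following property. Any algorithm that is exact on the whole family makes, on one of its members, at least $AT^2/3200$ evaluations of these densities on average, for data drawn from that member.*

*Proof.* The state space is $\{-,+\}\times[H]$, where $H$ will be large. The laws $M_1$ and $\nu_k$ are uniform. The signal keeps its sign and redraws its second coordinate uniformly, so that $L=2$. The observation is $Y_k=\tau_k(X_k)\in[B]$, where $\tau$ is an unknown table. With the counting measure and $\bar g_k=1$, we have $A=2B$. We let each evaluation reveal one entry of the table.

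Fix $y\in[B]^T$. For $t\in\{0,1/T\}$, let $\mathbb P_t$ make the entries independent, as follows. The entries $\tau_k(-,v)$ are uniform. The entry $\tau_k(+,v)$ equals $y_k$ with probability $(1+t)/B$, and is otherwise uniform on the other symbols. The law $\mathbb P_0$ does not depend on $y$.

Let $F_k^\pm$ be the proportion of $v\in[H]$ with $\tau_k(\pm,v)=y_k$. The likelihood is

$$Z_\tau(y)=\frac12\Big(\prod_kF_k^++\prod_kF_k^-\Big).$$

Let $H\to\infty$. By the law of large numbers, $Z_\tau(y)$ tends in probability to a positive limit, which is $B^{-T}$ under $\mathbb P_0$. The posterior probability of the sign $-$ tends to $1/(1+(1+t)^T)$. This equals $1/2$ for $t=0$, and is at most $1/3$ for $t=1/T$. The errors $o(1)$ below do not depend on the algorithm.

The relative entropy of one entry under $\mathbb P_t$ with respect to $\mathbb P_0$ is at most its $\chi^2$ divergence, hence at most $t^2/(B-1)$. Let $n=\lfloor(B-1)T^2/50\rfloor$. Consider the event that the algorithm returns the sign $-$ after at most $n$ evaluations. By the chain rule and Pinsker's inequality, its probabilities under the two laws differ by at most $1/10$. Hence

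$$\mathbb P_0(\text{more than }n\text{ evaluations on input }y)\ge\frac12-\frac13-\frac1{10}-o(1)=\frac1{15}-o(1).$$

Since $\mathbb E_0|Z_\tau(y)-B^{-T}|\to0$, the same bound holds when $\tau$ has law $\mathbb P_0$ and the input is drawn from the model $\tau$. For $H$ large, some table therefore requires at least $n+1$ evaluations with probability at least $1/16$. Finally, $(n+1)/16\ge(B-1)T^2/800\ge AT^2/3200$. □

The next result shows that the restarts are essential. Call an algorithm *restart-free* if it accesses the model only by drawing from $M_1$, and by simulating the kernels and evaluating the $g_k$ at states already obtained in this way.

**Proposition 4.5.** *Suppose that a restart-free algorithm is exact for all two-state models with binary observations satisfying Hypothesis 2 with $A=4$. Then, on one of these models, it makes at least $2^T$ draws on average, for every data set.*

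*Proof.* Take a constant signal in $\{0,1\}$, with $M_1(\{1\})=t$. State 0 emits fair bits, and state 1 emits a fixed word $w$. Hypothesis 2 holds with $\nu_k$ uniform, $L=2$ and $\bar g_k=1$.

For $t=0$ and input $y$, the algorithm returns the zero path after a random number $R$ of draws from $M_1$. The law of $R$ does not depend on $w$.

Now take $w=y$ and $t>0$. We can couple the two runs so that they agree until a draw from $M_1$ returns 1. So the output differs from the zero path with probability at most $t\,\mathbb ER$. By exactness, this probability equals $t/(t+(1-t)2^{-T})$. Letting $t\to0$ gives $\mathbb ER\ge2^T$. □

## 5. Examples

In these examples, the densities can be evaluated and the constants in the assumptions are known. The letter $C$ denotes constants that do not depend on $T$. Expected costs are for data drawn from the model.

5.1. **Stable nonlinear signal in $\mathbb R^d$.**

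5.1.1. *Description of the model.* Let $x_0=0$ and $q_k(x;x',y)=m_k(x,x')g_k(x',y)$. Suppose that

$$m_k(x,x')\le Ce^{-\beta(|x'|-\alpha|x|)_+},\qquad g_k(x,y)\le e^{\eta|x|}\,\bar g(y),$$

with $0<\alpha<1$, $0\le\eta<\beta(1-\alpha)$ and $\bar g$ integrable.

These bounds hold for $X_k=F_k(X_{k-1})+U_k$ and $Y_k=\Phi_k(X_k)+W_k\in\mathbb R^{d'}$, with independent noises, under three conditions:

- $F_k$ is measurable, with $|F_k(x)|\le\alpha|x|+C$;
- $\Phi_k$ is measurable and bounded by a fixed polynomial in $|x|$;
- the densities of $U_k$ and $W_k$ are at most $Ce^{-\beta|u|}$ and $C(1+|w|)^{-d'-1}$.

The bound on $g_k$ follows from $1+|y|\le(1+|y-\Phi_k(x)|)(1+|\Phi_k(x)|)$. The maps may be discontinuous, and the noises may have compact support, so the signal may be reducible. The Gaussian model of [ACDR16, Hypothesis 4] is a special case.

5.1.2. *Complexity of the algorithm.* Take $V(x)=e^{\alpha\beta|x|}$. Then

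$$q_k(x;x',y)V(x')\le CV(x)\,\bar g(y)\,e^{-(\beta(1-\alpha)-\eta)|x'|},$$

which gives (i). For $s\in(\alpha\beta,\beta)$, we also have $m_k(x,x')\le Ce^{-s(|x'|-\alpha|x|)}$. Hence

$$\int m_k(x,x')V(x')\,dx'\le CV(x)^{s/\beta}\le V(x)/2+K,$$

which is (ii). By Theorem 4.3, the expected cost is $O(T^2)$.

5.2. **Unstable signal observed in noise.**

5.2.1. *Description of the model.* Let $X_k=F_k(X_{k-1})+U_k$ and $Y_k=X_k+W_k$ in $\mathbb R^d$. Suppose that $|F_k(x)-F_k(x')|\le L(1+|x-x'|)$ for some $L$, however large. The independent noises have densities $\phi_U$ and $\phi_W$ bounded by $Ce^{-\beta|\cdot|}$, with $\beta>0$. This covers random walks and explosive autoregressions.

5.2.2. *Complexity of the algorithm.* We use $W_k$ as the hidden state and $e_k=Y_k-F_k(Y_{k-1})$ as the observation, with $Y_0=x_0$ and $W_0=0$. This is an invertible change of variables. It gives

$$q_k(w;w',e)=\phi_W(w')\,\phi_U(e-w'-\Delta),\qquad\Delta=F_k(Y_{k-1}-w)-F_k(Y_{k-1}),$$

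where $|\Delta|\le L(1+|w|)$.

Take $s=\beta/(L+2)$ and $V(w)=\exp(sL|w|)$. Using $\phi_U\le C\exp(-s|\cdot|)$, we get

$$q_k(w;w',e)V(w')\le CV(w)\exp(-s|e|-s|w'|).$$

This is (i). Condition (ii) holds with $\lambda=0$ and $K=\int\phi_WV$. The expected cost is again $O(T^2)$.

5.3. **Stochastic volatility with unknown parameters.**

5.3.1. *Description of the model.* Let $x_0=0$ and

$$X_k=\omega+\rho X_{k-1}+\sigma U_k,\qquad Y_k=e^{X_k/2}W_k,$$

with independent standard Gaussian noises. The parameter $(\omega,\rho,\sigma)$ lies in a compact box on which $|\rho|<1$ and $\sigma>0$. We rescale this box to $[0,1]^3$ and give it any prior that can be simulated.

5.3.2. *Complexity of the algorithm.* Condition (iii) holds with $\kappa=C(1+x^2+x'^2)$.

For $0<\tau<1$, we have $(u-v)^2\ge\tau u^2-\tau v^2/(1-\tau)$. Apply this to $u=x'$ and $v=\omega+\rho x$, with $\tau$ small. Since $\sup|\rho|<1$, there are $0<s_1<s_2$ such that the transition density satisfies $m^\theta(x,x')\le Ce^{s_1x^2-s_2x'^2}$ for all $\theta$.

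Set $\eta=(s_2-s_1)/6$, $s=s_1+3\eta$ and $V(x)=e^{sx^2}$. Choose $\delta$ such that $\delta\kappa\le\eta(1+x^2+x'^2)$. Then

$$m^\theta(x,x')\,e^{\delta\kappa}\,V(x')\le Ce^{(s-2\eta)x^2-2\eta x'^2}.$$

Integrating in $x'$ gives (ii). The observation density is at most $Ce^{|x'|/2}/(1+y^2)$. So (i) holds with $r_y(x')\propto e^{-\eta x'^2}$ and $c(y)=C/(1+y^2)$.

The joint posterior of the three parameters and of the volatility path can therefore be sampled exactly at expected cost $O(T^{7/2})$. We do not claim that this exponent is optimal.

## 6. Appendix

6.1. **Law of the selected path.** The following identity is due to [ADH10].

**Lemma 6.1.** *Equation (2.3) holds.*

*Proof.* Fix indices $i_1,\dots,i_T\in[N]$. Write the joint law of all positions and parents as a product of kernels. Restrict it to the event that $\widehat Z>0$ and that the selected path has these indices. The factors that generate this path, including the final selection, multiply to

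$$M_1(dx_1)\prod_{k=1}^T\frac{G_k(x_k)}{Nw_k}\prod_{k=2}^TM_k(x_{k-1},dx_k)=\frac{\gamma(dx)}{N^T\widehat Z}.$$

The remaining factors form the law of the conditional system with $x_k$ placed at index $i_k$. Under this law, the distribution of $\widehat Z$ does not depend on the indices, because (2.2) is symmetric. Multiply by $\widehat Z\psi(\widehat Z)f(x)$, integrate, and sum over the $N^T$ choices of indices. □

6.2. **Technical lemmas.**

**Lemma 6.2.** *Let $U_1,\dots,U_N$ be i.i.d. in $[0,1]$ with mean $u$. Let $v\ge0$ be such that $v+Nu>0$. Then*

$$\mathbb E\,\frac1{v+1+U_1+\dots+U_N}\le\frac1{v+Nu}.$$

*Proof.* For $t\in(0,1)$, convexity gives $\mathbb E\,t^{U_1}\le1-u(1-t)\le e^{-u(1-t)}$. Also $t\le e^{-(1-t)}$. The left-hand side therefore equals

$$\int_0^1t^v(\mathbb E\,t^{U_1})^N\,dt\le\int_0^1e^{-(v+Nu)(1-t)}\,dt\le\frac1{v+Nu}.\qquad\square$$

We use the following theorem of Huber [Hub16]. *For $C>1$ and $\epsilon\in(0,1)$, there is an algorithm which, from independent tosses of a coin of unknown probability $u\le(1-\epsilon)/C$, produces a coin of probability $Cu$. It uses at most $9.5\,C/\epsilon$ tosses on average.*

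**Lemma 6.3.** *From coins of unknown probabilities $0<a_0\le a$, one can produce a coin of probability $a_0/(3a)$, with at most $102/a$ tosses on average.*

*Proof.* We start with a two-coin race, as in [GLR17]. Pick the $a_0$-coin with probability $1/4$ and the $a$-coin otherwise, toss it, and repeat until a success. The $a_0$-coin wins with probability

$$u=\frac{a_0}{a_0+3a}\le\frac14 .$$

A race takes $4/(a_0+3a)\le4/(3a)$ tosses on average. Huber's algorithm, with $C=2$ and $\epsilon=1/2$, gives a $2u$-coin from at most 38 races on average.

Draw $I$ with $\mathbb P(I=i)=2^{-i}$ for $i\ge1$, and toss $I$ independent $2u$-coins. They all succeed with probability

$$\sum_{i\ge1}u^i=\frac u{1-u}=\frac{a_0}{3a}.$$

By Wald's identity, the mean number of tosses is at most $2\cdot38\cdot4/(3a)\le102/a$. □

**Lemma 6.4.** *Under Hypothesis 3, set $D=1+2K(1-\lambda)^{-2}e^{2K/(1-\lambda)}$. For all $\theta$, all $0\le s\le t\le T$, and all $x_s,y_1,\dots,y_s$,*

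$$v_t:=\int V(x_t)\prod_{k=s+1}^t\bar q_k^{\,\theta}(x_{k-1};x_k,y_k)\,dx_k\,dy_k\le D\,V(x_s).$$

*The same bound holds with $q^\theta_k$ in place of $\bar q_k^{\,\theta}$.*

*Proof.* Let $n_t$ be the same integral without the factor $V(x_t)$. We have $e^{\delta\kappa/T}\le e^{\delta\kappa}$ and $e^{\delta\kappa/T}\le1+e^{\delta\kappa}/T$. Since $V\ge1$, condition (ii) gives

$$v_{t+1}\le\lambda v_t+Kn_t,\qquad n_{t+1}\le n_t+(\lambda v_t+Kn_t)/T .$$

Set $u_t=n_t+v_t/((1-\lambda)T)$. As $\lambda(2-\lambda)\le1$, we get

$$u_{t+1}\le n_t+\frac{(2-\lambda)(\lambda v_t+Kn_t)}{(1-\lambda)T}\le\Big(1+\frac{2K}{(1-\lambda)T}\Big)u_t .$$

Also $u_s\le2V(x_s)/(1-\lambda)$. Hence $n_t\le2(1-\lambda)^{-1}e^{2K/(1-\lambda)}V(x_s)$ for all $t\le T$.

The first recursion gives $v_t\le V(x_s)+K(1-\lambda)^{-1}\max_jn_j$, which proves the bound. The last assertion follows from $q^\theta_k\le\bar q_k^{\,\theta}$. □
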